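\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{axiom}{Axiom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TS}{\mathrm{TS}}

\title{Equal Scrutiny Forces Fair Ranking under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal who ranks agents of uncertain merit usually also decides how much to learn about each of them. Even an unbiased principal can profit from examining identical agents unequally. We ask which ranking rules remove this incentive, and show that there is essentially one.

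Call a rule \emph{even-handed} if the principal never gains by giving different tests to agents who have the same prior and the same menu of tests. For independent merits, we prove that an anonymous rule that respects sure merit comparisons is even-handed if and only if it yields the same utility as Thompson sampling, at every cutoff and for all posteriors. No regularity is assumed of the rule, and the theorem is robust to small violations. If the rule is also continuous, it is even-handed if and only if it is exactly fair in the sense of Singh, Kempe, and Joachims. Their definition, introduced as an axiom, thus follows from a requirement on incentives.

We also answer their question of whether a fairer principal wants more information. Test by test, the answer is no, for every rule that ever sacrifices utility. On average over prices, it is yes. If merits can be learned arbitrarily well, the expected amount of information bought is non-decreasing in the fairness level under every price distribution with a non-increasing density. No other price distribution has this property.
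\end{abstract}

\section{Introduction}\label{sec:intro}

Before an employer ranks applicants, she decides whom to interview. Before a platform ranks products, it decides which ones to collect reviews for. The evidence behind a ranking is chosen by the principal, and her choice depends on the rule that will turn the evidence into a ranking.

\citet{skj} proposed a notion of fairness for such rules. A ranking distribution is \emph{fair} if each agent's chance of a top-$k$ position equals the posterior probability that the agent has top-$k$ merit. It is \emph{$\phi$-fair} if each agent receives at least a $\phi$ fraction of that probability. Thompson sampling, which sorts one draw from the posterior, is fair. The definition rests on an axiom for two agents, for which no mathematical justification was claimed. The same paper gave an example in which fairness pushes the principal to gather information more accurately and more equitably, and asked how general this effect is.

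A small example shows what is at stake. Two applicants with independent merits, uniform on $[0,1]$, compete for one job. An interview reveals whether an applicant's merit exceeds $1/2$. The expected merit of the hire is as follows.
\begin{center}
\begin{tabular}{lccc}
Number of interviews & 0 & 1 & 2\\ \hline
Hire the larger posterior mean & $1/2$ & $5/8$ & $5/8$\\
Hire fairly & $1/2$ & $9/16$ & $5/8$
\end{tabular}
\end{center}
At any price in $(0,1/8)$, the unconstrained employer interviews exactly one of the two identical applicants. For the fair employer, each interview is worth $1/16$ whether or not the other takes place, so it is optimal to interview both or neither. We take this last property as our starting point.

\begin{axiom}\label{ax:even}
If two agents are indistinguishable before they are tested, then the principal should have nothing to gain from testing them differently.
\end{axiom}

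Axiom~\ref{ax:even} does not mention randomization or the probability that one agent is better than another. Our main result is that it nevertheless forces fair ranking.

\subsection{Our Contributions}

Section~\ref{sec:model} sets up the model. We consider arbitrary ranking rules that are anonymous and that rank $x$ ahead of $y$ whenever $x$ is sure to have more merit.

In Section~\ref{sec:even}, we prove that such a rule satisfies Axiom~\ref{ax:even} if and only if it gives the principal exactly the utility of Thompson sampling (Theorem~\ref{thm:main}). A rule that earns more or less on even one profile of posteriors creates an incentive for unequal scrutiny somewhere. In particular, the utility lost to fairness is unavoidable for anyone who accepts the axiom. If the gain from unequal scrutiny is small, the utility is uniformly close to that of Thompson sampling (Theorem~\ref{thm:robust}). For continuous rules, the axiom determines the rank probabilities themselves and is equivalent to exact fairness (Corollary~\ref{cor:fair}). Approximate fairness is not enough: for every $\phi<1$, the principal's best $\phi$-fair rule violates the axiom.

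Section~\ref{sec:demand} turns to the total amount of information. \citet{skj} asked whether a stricter fairness requirement always strengthens the incentive to learn. The first interview in our example shows that it does not, and no other costly requirement does so either. However, the claim becomes true after averaging over the price of information, even for correlated merits and adaptive experiments. We determine exactly which averages work (Theorem~\ref{thm:demand}). For Gaussian merits, we also find the sharp threshold beyond which fairness raises the incentive to learn about the least-known agent.

\section{Related Work}\label{sec:related}

Selecting agents with their posterior probability of being best was proposed as a fairness notion for bandits by \citet{liu}. \citet{skj} developed the notion for rankings. \citet{devic23} extended it to matching by means of a lifting axiom, and \citet{shen} studied a similar notion for assignment. \citet{devic24} proposed anonymity and stability as requirements on ranking rules and showed that posterior sampling meets both. For image reconstruction, \citet{jalal} showed that posterior sampling is the only way to represent all groups proportionally, conditional on the measurement. The fairness requirements in these papers are placed directly on outcome probabilities, with the information held fixed. We derive the outcome probabilities from a condition on what the principal chooses to learn.

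That unequal information produces unequal treatment is the idea behind the theory of \citet{phelps}. \citet{bartos} showed, in theory and in field experiments, that decision makers allocate attention unequally across groups. \citet{echli} showed that this can happen between ex ante identical groups who choose their own effort, and that a quota removes the discriminatory equilibria of their model. The characterization closest to ours is due to \citet{chambers}. For a single worker, they show that a set of signals admits no statistical discrimination exactly when wages are linear in the posterior on that set. Our agents compete for positions, we characterize the decision rule, and our hypothesis is only an inequality on the principal's payoff. Deriving any linearity from it is a main part of the proof. The inequality says that tests of two identical agents are never strict substitutes; see \citet{borgers} for substitutes and complements among signals.

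\citet{hardt} argued informally that equalized odds gives a decision maker a reason to improve her predictions. \citet{cai} design screening policies under a budget and fairness constraints. \citet{whitmeyer} showed that a change to a decision problem raises the value of all information exactly when it adds a convex function to the value function, and that removing actions does so only in degenerate cases. Proposition~\ref{prop:pointwise} is a short analogue for ranking rules. We represent tests as distributions over posteriors, as in \citet{kg}, and Theorem~\ref{thm:demand} uses the envelope argument of \citet{ms}.

\section{Ranking with Acquired Information}\label{sec:model}

A principal ranks $n\ge2$ agents with real merits $v_1,\dots,v_n$. She first chooses a test for each agent, then observes the results, and finally applies a ranking rule to her posteriors. Merits are independent unless stated otherwise.

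\subsection{Beliefs and Ranking Rules}

A \emph{belief} about one agent is a histogram, that is, a finite mixture of uniform distributions on intervals with rational endpoints. We write $\mu(\Gamma)$ for the mean of a belief $\Gamma$. For every real $m$, there are beliefs with mean $m$ supported arbitrarily close to $m$. A \emph{profile} $(\Gamma_1,\dots,\Gamma_n)$ lists one belief per agent. Ties in merit have probability zero.

A \emph{rule} maps each profile to a distribution over rankings. Let $P_{x,k}$ be the probability that the rule places $x$ in the first $k$ positions, and let $q_{x,k}$ be the probability that $v_x$ is among the $k$ largest merits. Following \citet{skj}, the rule is \emph{$\phi$-fair} if $P_{x,k}\ge\phi\,q_{x,k}$ for all $x$, $k$ and all profiles. It is \emph{fair} if it is 1-fair. In that case $P_{x,k}=q_{x,k}$, since both sum to $k$ over $x$. Thompson sampling (TS) draws each $v_x$ from $\Gamma_x$ and sorts the draws.

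\begin{definition}[Admissible Rule]
A rule is \emph{anonymous} if permuting the beliefs permutes the agents in its output in the same way. It is \emph{meritocratic} if it surely ranks $x$ ahead of $y$ whenever $v_x>v_y$ has probability one. It is \emph{admissible} if it is both.
\end{definition}

Thompson sampling is admissible. So is sorting by posterior mean or by posterior median, with uniform tie-breaking, and so is any mixture of admissible rules, even with weights that depend symmetrically on the profile.

\subsection{The Principal's Utility}

Positions have weights $w_1\ge\dots\ge w_n$. The \emph{exposure} $X_x$ of agent $x$ is the expected weight of the position that $x$ receives. The principal's utility is
\begin{equation}\label{eq:util}
U(\Gamma_1,\dots,\Gamma_n)=\sum_x\mu(\Gamma_x)\,X_x(\Gamma_1,\dots,\Gamma_n).
\end{equation}
For anonymous rules, $U$ is symmetric. We write $U^{\TS}$ for the utility of Thompson sampling, and $U^*$ for the utility of sorting by mean, which is the largest possible.

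The \emph{top-$k$ weights} are $w_1=\dots=w_k=1$ and $w_{k+1}=\dots=w_n=0$. If $U_k$ is the corresponding utility, then for general weights
\begin{equation}\label{eq:cutoffs}
U=w_n\sum_x\mu(\Gamma_x)+\sum_{k<n}(w_k-w_{k+1})\,U_k .
\end{equation}

\subsection{Tests and Even-Handedness}

A \emph{combination} is a finite formal sum $\nu=\sum_jc_j[\Lambda_j]$ of distinct beliefs with real coefficients. Its \emph{norm} is $\sum_j|c_j|$, and its \emph{barycenter} is the signed measure $\sum_jc_j\Lambda_j$. The brackets distinguish formal sums from mixtures. We omit them when a single belief is the argument of a function.

A \emph{test} is a combination whose coefficients are probabilities. It leads to posterior $\Lambda_j$ with probability $c_j$, and its barycenter is the \emph{prior}. Not testing an agent with prior $G$ corresponds to the test $[G]$. A combination is \emph{balanced} if its barycenter is zero. Its coefficients then sum to zero, and it is a multiple of the difference of two tests with the same prior.

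We extend $U$ and $X_x$ multilinearly to combinations. Thus $U(S_1,\dots,S_n)$ is the principal's expected utility when each agent $x$ independently takes test $S_x$.

In a \emph{testing problem}, each agent has a prior and a finite menu of tests with that prior, each at a non-negative price. A \emph{plan} selects one test per agent. Its payoff is $U(S_1,\dots,S_n)$ minus the prices paid. Agents with the same prior, menu and prices are \emph{twins}. A plan is \emph{equal} if it gives twins the same test.

\begin{definition}[Even-Handed Rule]
The \emph{premium} of a testing problem is the best payoff of any plan minus the best payoff of an equal plan. A rule is \emph{even-handed for weights $w$} if every testing problem has premium zero. It is \emph{even-handed} if this holds for all $w$.
\end{definition}

One family of tests will be used repeatedly. For a rational width $h>0$, a \emph{cell} is an interval $[jh,(j+1)h]$ with $j\in\mathbb Z$, and a \emph{cell belief} is the uniform distribution on a cell. If the density of $\Lambda$ is constant on cells, let $\Lambda^\circ$ be the test with prior $\Lambda$ that reveals the cell. The map $\Lambda\mapsto\Lambda^\circ$ takes mixtures to the corresponding combinations, and
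\[
e(\Lambda)=[\Lambda]-\Lambda^\circ
\]
is balanced. On a profile of cell beliefs, every admissible rule sorts the agents by cell and treats agents in the same cell symmetrically. Hence all admissible rules have the same exposures and utility on such profiles.

\subsection{Discussion}

When the premium is positive, the principal strictly prefers to single out some twins, and her payoff does not depend on which. She could choose by lot, but she could equally well choose by name or group. A ban on unequal testing would have to be enforced against her interest. Under an even-handed rule, complying with the ban costs her nothing.

Some form of meritocracy is needed for our characterization, since a blind lottery is even-handed. Some form of independence is needed as well. If $v_2=-v_1$, a perfect test of one agent reveals both merits, and a second test is useless under any meritocratic rule.

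Using histograms avoids ties and measurability conditions. If a rule is defined on a larger class of posteriors, our results apply to its restriction to histograms. Our proofs use beliefs whose supports extend beyond those of the profile under study. For a rule that is unaffected by a change of the origin and unit of merit, it suffices to require even-handedness for priors on $[0,1]$.

\section{Even-Handed and Fair Rules}\label{sec:even}

We begin with the easy direction. Under a fair rule, the value of testing one agent does not depend on how the others are tested.

\begin{proposition}\label{prop:additive}
Fix the priors. For any fair rule and any weights, there are functions $u_x$, identical for twins, such that $U(S_1,\dots,S_n)=\sum_xu_x(S_x)$. Consequently, every fair rule is even-handed.
\end{proposition}

\begin{proof}
A fair rule has the exposures of Thompson sampling. The exposure $X^{\TS}_x$ is the integral of a fixed function against $\Gamma_1\times\dots\times\Gamma_n$, so it is affine in each belief. Hence the $x$-th term of \eqref{eq:util} is affine in $\Gamma_y$ for every $y\ne x$. Its expectation is therefore unchanged when each $S_y$ with $y\neq x$ is replaced by its prior. Call this expectation $u_x(S_x)$. Twins face the same multiset of other priors, so they have the same $u_x$. An optimal plan maximizes $u_x$ minus the price separately for each $x$, and twins can use the same maximizer.
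\end{proof}

The same affinity gives two identities. For balanced $\nu,\nu'$ and arbitrary remaining arguments,
\begin{equation}\label{eq:ts}
\begin{aligned}
U^{\TS}(\nu,\nu',\dots)&=0,\\
U^{\TS}(\nu,\dots)&=0\quad\text{if all beliefs in $\nu$ have the same mean.}
\end{aligned}
\end{equation}

A principal who is allowed any slack will not be even-handed.

\begin{proposition}\label{prop:slack}
Let $\phi<1$ and $w_1>w_n$. A rule that maximizes utility subject to $\phi$-fairness is not even-handed for $w$.
\end{proposition}

\begin{proof}
Take $n$ twins with the prior and interview of Section~\ref{sec:intro}. Let $W_j$ be the utility when $j$ of them are interviewed. By Proposition~\ref{prop:additive}, $W^{\TS}_j$ is affine in $j$. For $j\in\{0,n\}$, Thompson sampling sorts by mean, so $W_j=W_j^{\TS}$.

Running TS with probability $\phi$ and sorting by mean otherwise is $\phi$-fair, so $U\ge\phi U^{\TS}+(1-\phi)U^*$. If $n-1$ agents are interviewed and all exceed $1/2$, the remaining agent has the lowest mean, yet TS ranks that agent first with positive probability. Hence $W_{n-1}>W_{n-1}^{\TS}$. At price $(W_n-W_0)/n$ per interview, the two equal plans tie, and interviewing $n-1$ agents beats both.
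\end{proof}

Our main theorem extends this failure to every departure from the fair utility.

\begin{theorem}\label{thm:main}
Let $1\le k<n$. An admissible rule is even-handed for the top-$k$ weights if and only if $U_k=U_k^{\TS}$ on every profile. Hence an admissible rule is even-handed if and only if $U=U^{\TS}$ for all weights and profiles.
\end{theorem}

Even-handedness depends on a rule only through its utility, so this is a complete characterization. For two agents, $U_1=\mu(\Gamma_2)+P_{1,1}\,(\mu(\Gamma_1)-\mu(\Gamma_2))$. Whenever the means differ, agent 1 must therefore come first with probability exactly $\Pr[v_1>v_2]$. This is the axiom of \citet{skj}.

The ``if'' direction follows from Proposition~\ref{prop:additive}, and the second sentence follows from the first by \eqref{eq:cutoffs}. We prove the ``only if'' direction in the following stronger form.

\begin{theorem}\label{thm:robust}
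For all $1\le k<n$ and $B,\delta>0$, there are $\epsilon,M>0$ with the following property. Suppose that an admissible rule, with the top-$k$ weights, has premium at most $\epsilon$ in every testing problem with priors supported in $[-M,M]$. Then $|U_k-U_k^{\TS}|\le\delta$ on every profile supported in $[-B,B]$.
\end{theorem}

\subsection{From Equal Scrutiny to the Fair Utility}

The idea is as follows. Even-handedness makes $U$ a positive semidefinite form on balanced combinations. When all means coincide, the ranking does not affect utility, so this form has many null vectors. They force $U$ to be affine in each belief as long as its mean is held fixed. Together with meritocracy, this implies that the rule earns at least as much as TS when only one agent is uncertain. Semidefiniteness gives the opposite inequality on average. We then propagate the resulting equality to all profiles.

Suppose that Theorem~\ref{thm:robust} fails. Write $U=U_k$ and $D=U-U^{\TS}$. For each $i=1,2,\dots$ there is an admissible rule with premium at most $1/i$ for priors in $[-i,i]$, and a profile supported in $[-B,B]$ with
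\begin{equation}\label{eq:contra}
|D(\Gamma_1,\dots,\Gamma_n)|>\delta .
\end{equation}
In this subsection all objects may depend on $i$, and $o(1)$ refers to $i\to\infty$. A belief is \emph{bounded} if its support lies in an interval independent of $i$. A combination is \emph{bounded} if its beliefs lie in one such interval and its norm is $O(1)$. On bounded arguments, $U$ and $D$ are $O(1)$.

An estimate with error $o(1)$ that holds for all bounded beliefs holds uniformly over beliefs with a common bound, since we may choose a nearly worst belief for each $i$. We can therefore sum such estimates against coefficients of bounded norm.

\begin{lemma}\label{lem:psd}
Let $\nu,\nu'$ be bounded and balanced, and let $R$ be a list of $n-2$ bounded tests. Then:
\begin{enumerate}
\item[(a)] $U(\nu,\nu,R)\ge-o(1)$.
\item[(b)] If $U(\nu,\nu,R)=o(1)$, then $U(\nu,\nu',R)=o(1)$.
\end{enumerate}
Both statements also hold for $D$.
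\end{lemma}

\begin{proof}
Write a nonzero $\nu$ as $\lambda(S-S')$, where $S,S'$ are tests with the same prior and $\lambda$ is half the norm of $\nu$. Give agents 1 and 2 the menu $\{S,S'\}$. Give each other agent only the corresponding test in $R$. Choose the prices so that the plans $(S,S,R)$ and $(S',S',R)$ have the same payoff. These are the only equal plans, and the payoff of $(S,S',R)$ exceeds theirs by
\[
U(S,S',R)-\tfrac12U(S,S,R)-\tfrac12U(S',S',R)=-\frac{U(\nu,\nu,R)}{2\lambda^2}.
\]
For large $i$ this is at most $1/i$, which proves (a).

For (b), apply (a) to $\nu\pm t\nu'$ with $t>0$ fixed. By symmetry of $U$, we get $2|U(\nu,\nu',R)|\le t\,U(\nu',\nu',R)+o(1)$. Let $i\to\infty$ and then $t\to0$. By \eqref{eq:ts}, $D$ and $U$ agree on all the arguments involved.
\end{proof}

The next lemma says that information which leaves an agent's mean unchanged has no value, whatever the beliefs about the others.

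\begin{lemma}\label{lem:level}
Let $\nu$ be bounded and balanced, and suppose that all its beliefs have the same mean $m$. Then $U(\nu,\Lambda_2,\dots,\Lambda_n)=o(1)$ for all bounded beliefs $\Lambda_2,\dots,\Lambda_n$. The same holds for $D$.
\end{lemma}

\begin{proof}
Call a belief \emph{level} if its mean is $m$. We show by induction on $j=0,\dots,n-1$ that the claim holds when $\Lambda_{j+2},\dots,\Lambda_n$ are level. For $j=0$, every profile involved has utility $km$, and the coefficients of $\nu$ sum to zero.

Let $j\ge1$. Fix bounded level beliefs $\Lambda_{j+2},\dots,\Lambda_n$, and consider the symmetric function
\[
f(\Lambda_2,\dots,\Lambda_{j+1})=U(\nu,\Lambda_2,\dots,\Lambda_n).
\]
By the induction hypothesis and symmetry, $f=o(1)$ whenever one of its arguments is level. In particular, $f(\nu,\cdot)=o(1)$, where the dot stands for any $j-1$ bounded beliefs. Lemma~\ref{lem:psd}(b) then gives $f(\nu',\cdot)=o(1)$ for every bounded balanced $\nu'$.

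Fix bounded beliefs $Z^+,Z^-$ with means $m+1$ and $m-1$. Let $\Lambda$ be bounded with mean $m+s$. If $s\ge0$, the mixture $\Lambda'=(\Lambda+sZ^-)/(1+s)$ is level, and $[\Lambda]+s[Z^-]-(1+s)[\Lambda']$ is balanced. Hence $f(\Lambda,\cdot)=-sf(Z^-,\cdot)+o(1)$. The case $\Lambda=Z^+$ gives $f(Z^+,\cdot)=-f(Z^-,\cdot)+o(1)$. If $s<0$, we mix with $Z^+$ instead. In both cases,
\[
f(\Lambda,\cdot)=(\mu(\Lambda)-m)\,f(Z^+,\cdot)+o(1).
\]
Applying this to each argument in turn, with $c=f(Z^+,\dots,Z^+)$, yields
\begin{equation}\label{eq:product}
f(\Lambda_2,\dots,\Lambda_{j+1})=c\prod_{y=2}^{j+1}(\mu(\Lambda_y)-m)+o(1).
\end{equation}

Now let $Z$ be a bounded belief of mean at most $m-1$, supported below all beliefs in $\nu$ and below $\Lambda_{j+2},\dots,\Lambda_n$. If agents $2,\dots,j+1$ have belief $Z$, they fill the last $j$ positions by meritocracy. All other agents have mean $m$. The utility is then the same for every belief in $\nu$, so $f(Z,\dots,Z)=0$. By \eqref{eq:product}, $c=o(1)$, which completes the induction. The claim for $D$ follows from \eqref{eq:ts}.
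\end{proof}

\begin{lemma}\label{lem:one}
Let the cell width be $h=o(1)$. Let $\Lambda$ be a bounded belief whose largest mass on a cell is $o(1)$, and let $C_2,\dots,C_n$ be bounded cell beliefs. Then $D(\Lambda,C_2,\dots,C_n)\ge-o(1)$.
\end{lemma}

\begin{proof}
Let $[a,b]$ be the $k$-th highest of the cells of $C_2,\dots,C_n$, counted with multiplicity, and let $t$ be its midpoint. Write $P(\Theta)$ and $q(\Theta)$ for $P_{1,k}$ and $q_{1,k}$ at the profile $(\Theta,C_2,\dots,C_n)$. Agents $2,\dots,n$ are sorted by cell. So if $K$ is the sum of their $k$ largest means,
\begin{equation}\label{eq:single}
U(\Theta,C_2,\dots,C_n)=K+P(\Theta)\,(\mu(\Theta)-t).
\end{equation}
The same formula holds for TS with $q$ in place of $P$. With $m=\mu(\Lambda)$, we must therefore bound $D=(P(\Lambda)-q(\Lambda))(m-t)$ from below. By meritocracy, $P(\Theta)=0$ if $\Theta$ is supported below $a$, and $P(\Theta)=1$ if it is supported above $b$.

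Fix $\eta\in(0,1)$. We split the indices $i$ into three cases. If $a-\eta<m<b+\eta$, then $|D|\le\eta+h$.

Next suppose that $m\le a-\eta$, and let $\alpha=\Lambda([a,\infty))$. We claim that
\begin{equation}\label{eq:underdog}
(1-\eta)P(\Lambda)\le\alpha+o(1).
\end{equation}
This is clear if $\alpha=0$. Otherwise, let $\Lambda^+$ be $\Lambda$ conditioned on $[a,\infty)$. Set $\widetilde\Lambda=(1-\eta)\Lambda^++\eta Z$, where the belief $Z$ is chosen so that $\mu(\widetilde\Lambda)=m$. The required mean of $Z$ is at most $m$, so we can take $Z$ supported below $a$. We can also take it bounded, because $\eta$ is fixed. As measures,
\[
(1-\eta)\Lambda+\alpha\eta Z=\alpha\widetilde\Lambda+(1-\eta)\Lambda|_{(-\infty,a)} .
\]
The first term on each side integrates $v-m$ to zero. So the second terms both integrate it to the same number $r=\alpha\eta(\mu(Z)-m)\le0$. Let $Y$ be a belief with mean $m+\eta/2$ supported in $(m,a)$, and add $(2|r|/\eta)Y$ to both second terms. This gives
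\[
(1-\eta)\Lambda+\beta\Theta=\alpha\widetilde\Lambda+\beta'\Theta',
\]
where $\beta,\beta'=O(1)$, and $\Theta,\Theta'$ are bounded beliefs of mean $m$ supported below $a$. Apply Lemma~\ref{lem:level} to $(1-\eta)[\Lambda]+\beta[\Theta]-\alpha[\widetilde\Lambda]-\beta'[\Theta']$. Using \eqref{eq:single} and $P(\Theta)=P(\Theta')=0$, we obtain
\[
(m-t)\bigl((1-\eta)P(\Lambda)-\alpha P(\widetilde\Lambda)\bigr)=o(1).
\]
Since $|m-t|\ge\eta$ and $P(\widetilde\Lambda)\le1$, this proves \eqref{eq:underdog}. On the other hand, $q(\Lambda)\ge\Lambda((b,\infty))=\alpha-o(1)$. Thus $P(\Lambda)-q(\Lambda)\le\eta+o(1)$, and $D\ge-\eta|m-t|-o(1)$.

Finally, if $m\ge b+\eta$, the reflected argument, applied to $1-P$ and $1-q$, gives $q(\Lambda)-P(\Lambda)\le\eta+o(1)$ and the same bound on $D$. Since $|m-t|=O(1)$ and $\eta$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
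Let $(\Gamma_1,\dots,\Gamma_n)$ be the profile in \eqref{eq:contra}, and let $H=\frac1n\sum_y\Gamma_y$. For each $x$, choose a bounded belief $N_x$ with mean $2\mu(\Gamma_x)-\mu(H)$, and define
\[
G'_x=\tfrac12(H+N_x),\qquad G_x=\tfrac12(\Gamma_x+G'_x),\qquad
\nu_x=[G_x]-\tfrac12[\Gamma_x]-\tfrac12[G'_x].
\]
The three beliefs in $\nu_x$ have the same mean, so Lemma~\ref{lem:level} applies to $\nu_x$. Call the beliefs $G_x$ and $G'_x$ \emph{anchors}. With $\theta=1/(4n)$, every anchor $G$ can be written, for every $y$, as $G=\theta\Gamma_y+(1-\theta)G^y$ for some belief $G^y$.

Choose $h\le1/i$ so that the finitely many beliefs $\Gamma_y$, $G$ and $G^y$ have constant density on cells and give each cell mass at most $1/i$. Then
\begin{equation}\label{eq:dominate}
G^\circ=\theta\,\Gamma_y^\circ+(1-\theta)(G^y)^\circ .
\end{equation}

\emph{Step 1: Identical agents.}
Fix an anchor $G$. Let $d_j$ be the value of $D$ when $j$ arguments are $G^\circ$ and the other $n-j$ are $G$. We have $d_0=0$ because all means agree, and $d_n=0$ because $D$ vanishes on profiles of cell beliefs. For $0<j<n$, Lemma~\ref{lem:psd}(a) gives
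\[
d_{j-1}-2d_j+d_{j+1}=D\bigl(e(G),e(G),\underbrace{G^\circ,\dots,G^\circ}_{j-1},G,\dots,G\bigr)\ge-o(1).
\]
Lemma~\ref{lem:one} gives $d_{n-1}\ge-o(1)$. So every limit point of the bounded vector $(d_0,\dots,d_n)$ is a convex sequence that vanishes at both ends and is non-negative at an interior index. Such a sequence is zero. Hence $d_j=o(1)$ for all $j$.

\emph{Step 2: One uncertain agent.}
By Step 1, $D(G_x,G_x^\circ,\dots,G_x^\circ)=o(1)$. By Lemma~\ref{lem:level}, we may replace the first argument by $\frac12[\Gamma_x]+\frac12[G'_x]$. Expand the other $n-1$ arguments by \eqref{eq:dominate}, using each $y\ne x$ once. The result is a sum of $2^n$ values of $D$ with constant positive coefficients. Each value is at least $-o(1)$ by Lemma~\ref{lem:one}, so each is $o(1)$. In particular,
\begin{equation}\label{eq:first}
D\bigl(\Gamma_x,(\Gamma_y^\circ)_{y\ne x}\bigr)=o(1).
\end{equation}

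\emph{Step 3: No interaction between two agents.}
Fix an anchor $G$, and let $Q(R)=D(e(G),e(G),R)$. We claim that $Q(R)=o(1)$ for every list $R$ of $n-2$ entries, each of the form $G$, $G^\circ$, $\Gamma_y$ or $\Gamma_y^\circ$. We use induction on the number of entries of the form $\Gamma_y$.

Suppose there are none. Replacing every entry $\Gamma_y^\circ$ by $G^\circ$ gives one of the second differences in Step 1, which is $o(1)$. Expand the replaced entries by \eqref{eq:dominate}. This writes the second difference as a sum of values of $Q$ with constant positive coefficients, and $Q(R)$ is one of these values. Each is at least $-o(1)$ by Lemma~\ref{lem:psd}(a), so $Q(R)=o(1)$.

For the inductive step, let $R=(\Gamma_y,R')$. By symmetry,
\begin{align*}
Q(\Gamma_y,R')-Q(\Gamma_y^\circ,R')&=D\bigl(e(G),e(G),e(\Gamma_y),R'\bigr)\\
&=D\bigl(e(G),e(\Gamma_y),G,R'\bigr)-D\bigl(e(G),e(\Gamma_y),G^\circ,R'\bigr).
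\end{align*}
By induction, $Q(\Gamma_y^\circ,R')$, $Q(G,R')$ and $Q(G^\circ,R')$ are $o(1)$. By Lemma~\ref{lem:psd}(b), so are both terms in the last line. This proves the claim.

Applying Lemma~\ref{lem:psd}(b) once more, we get $D(e(G),e(\Gamma_y),R)=o(1)$ for every anchor $G$, every $y$, and every list $R$ with entries of the form $\Gamma_z$ or $\Gamma_z^\circ$. Since $e(\Gamma_x)=2e(G_x)-e(G'_x)-2\nu_x$, Lemma~\ref{lem:level} now gives, for all such $R$,
\begin{equation}\label{eq:second}
D\bigl(e(\Gamma_x),e(\Gamma_y),R\bigr)=o(1).
\end{equation}

\emph{Step 4: The whole profile.}
Substitute $[\Gamma_x]=\Gamma_x^\circ+e(\Gamma_x)$ in every argument of $D(\Gamma_1,\dots,\Gamma_n)$ and expand. The term with no $e$ is zero. The terms with exactly one $e$ are then $o(1)$ by \eqref{eq:first}. The remaining terms are $o(1)$ by \eqref{eq:second} and multilinearity. Thus $D(\Gamma_1,\dots,\Gamma_n)=o(1)$, contradicting \eqref{eq:contra}.
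\end{proof}

\subsection{Continuous Rules and Rank Probabilities}

Call a rule \emph{continuous} if each $P_{x,k}$ is continuous in the profile with respect to total variation distance. This is a weak form of the stability requirement of \citet{devic24}, and Thompson sampling satisfies it. Continuity excludes rules such as sorting by mean, which Theorem~\ref{thm:main} does cover. In return, it lets us determine what each agent receives. It also suffices to consider one weight vector and pools in which all agents are identical.

\begin{theorem}\label{thm:cont}
Fix any weights and a continuous admissible rule. If the premium is zero in every testing problem with $n$ twins, then $X_x=X_x^{\TS}$ for every agent and profile.
\end{theorem}

\begin{proof}
Let $\nu$ be balanced, and let $S$ be a test that gives positive probability to each belief in $\nu$. Write $S^j$ for $j$ copies of $S$. For small $t$, the combinations $S$ and $S\pm t\nu$ are tests with the same prior. Price them so that the three equal plans tie. Since the premium is zero,
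\[
n\,U(S+t\nu,S-t\nu,S^{n-2})\le U((S+t\nu)^n)+U((S-t\nu)^n)+(n-2)\,U(S^n).
\]
The right side minus the left side is $n^2t^2\,U(\nu,\nu,S^{n-2})+O(t^4)$. Hence $U(\nu,\nu,S^{n-2})\ge0$. This expression is a polynomial in the coefficients of $S$, so the inequality extends to all tests $S$. Thus $U(\cdot,\cdot,R)$, with $R=S^{n-2}$, is positive semidefinite on balanced combinations.

Fix $\nu$, $S$ and a belief $\Gamma$. Let $Z$ be a belief supported below all beliefs in $\nu$ and $S$. For $\eta\in(0,1)$, choose beliefs $Y^\pm$ with means $\pm1/\eta$, and put $\Lambda^\pm=(1-\eta)\Lambda+\eta Y^\pm$ for $\Lambda\in\{\Gamma,Z\}$. The combination
\[
\xi=[\Gamma^+]-[\Gamma^-]-[Z^+]+[Z^-]
\]
is balanced. As $\eta\to0$, we have $\Lambda^\pm\to\Lambda$ in total variation, while $\mu(\Lambda^\pm)\to\mu(\Lambda)\pm1$. By \eqref{eq:util} and continuity, perturbing agent $x$ in this way adds $\pm X_x$ to the utility in the limit, and the effects of perturbing two agents add. Therefore
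\[
U(\xi,\xi,R)\to0,\qquad U(\xi,\nu,R)\to2X_1(\Gamma,\nu,R)-2X_1(Z,\nu,R).
\]
By the Cauchy--Schwarz inequality, the second limit is zero. An agent with belief $Z$ is ranked last, so $X_1(Z,\nu,R)=0$. Hence $X_1(\Gamma,\nu,S^{n-2})=0$ for every test $S$.

If $n\ge3$, take $S=\sum_{y\ge3}c_y[\Gamma_y]$. The last expression is a homogeneous polynomial in the $c_y$ that vanishes on the simplex, and hence everywhere. Its coefficient of $c_3\cdots c_n$ shows that $X_1(\Gamma,\nu,\Gamma_3,\dots,\Gamma_n)=0$. So for every $n\geq 2$, by anonymity, $X_x$ vanishes whenever an argument other than the $x$-th is balanced. Since $\sum_xX_x$ is the same on all profiles, $X_x$ also vanishes when the $x$-th argument is balanced.

Given a profile, choose cells on which all its densities are constant. We have shown that $X_x(\Gamma_1,\dots,\Gamma_n)=X_x(\Gamma_1^\circ,\dots,\Gamma_n^\circ)$. The same holds for TS, and the two rules have the same exposures on cell beliefs.
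\end{proof}

Applying this theorem to the top-$k$ weights for each $k$, and using Proposition~\ref{prop:additive} for the converse, recovers the definition of \citet{skj} in full.

\begin{corollary}\label{cor:fair}
A continuous admissible rule is even-handed if and only if it is fair.
\end{corollary}

\section{Fairness and the Demand for Information}\label{sec:demand}

We now ask whether a fairer principal learns more. The strongest version of this hope fails for every requirement that ever costs her anything.

\begin{proposition}\label{prop:pointwise}
Fix any weights and any rule. Suppose that for all tests $S_1,\dots,S_n$, with priors $G_1,\dots,G_n$,
\[
U(S_1,\dots,S_n)-U(G_1,\dots,G_n)\ge U^*(S_1,\dots,S_n)-U^*(G_1,\dots,G_n).
\]
Then $U=U^*$ on every profile.
\end{proposition}

\begin{proof}
Given $(\Gamma_1,\dots,\Gamma_n)$, let every agent take the test $S=\frac1n\sum_y[\Gamma_y]$. All priors are equal, so $U$ and $U^*$ agree before testing. Hence $U(S,\dots,S)\ge U^*(S,\dots,S)$. But $U\le U^*$ on every profile, and the given profile occurs with positive probability.
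\end{proof}

A version averaged over prices does hold, and it needs neither independence nor histograms. Let the merit vector $v$ have any joint prior with finite means and no ties. For a joint posterior $\Lambda$, let $V_\phi(\Lambda)$ be the largest utility of a $\phi$-fair ranking distribution.

An \emph{information technology} is a family of experiments $s$, each with a size $a(s)\in[0,\infty)$. An experiment is any random observation about $v$, and $\Lambda_s$ is the resulting posterior. For example, $s$ may be an adaptive sampling procedure and $a(s)$ its expected number of samples. At unit price $c>0$, the principal maximizes $\E V_\phi(\Lambda_s)-c\,a(s)$. We require of a technology that this maximum is attained, and that merits can be learned arbitrarily well:
\[
\inf_s\E\bigl\|v-\E[v\mid s]\bigr\|_1=0 .
\]
The \emph{demand} $A_\phi(c)$ is the size of a maximizer, with ties broken arbitrarily.

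\begin{theorem}\label{thm:demand}
For a distribution $F$ of prices on $(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every number of agents, prior, weight vector and information technology, $\E_{c\sim F}[A_\phi(c)]$ is non-decreasing in $\phi$.
\item[(b)] $F$ has a non-increasing density.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (b). Let $v_{(k)}$ be the $k$-th largest merit, and define
\[
\ell_\phi(s)=\E\sum_kw_kv_{(k)}-\E V_\phi(\Lambda_s)\ge0,\qquad
L_\phi(c)=\min_s\{\ell_\phi(s)+c\,a(s)\}.
\]
Both are non-decreasing in $\phi$, because the feasible set shrinks as $\phi$ grows. Let $v'$ be a draw from $\Lambda_s$, and let $\sigma$ be the ranking that sorts it. Since $v'$ has the same distribution as $v$,
\[
\ell_1(s)=\E\sum_kw_k\bigl(v'_{\sigma(k)}-v_{\sigma(k)}\bigr)\le2\max_k|w_k|\cdot\E\bigl\|v-\E[v\mid s]\bigr\|_1 .
\]
Thus $L_\phi(c)\to0$ as $c\to0$, for every $\phi$. As a minimum of affine functions, $L_\phi$ is concave, and $A_\phi(c)$ is a supergradient at $c$. Consequently,
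\[
\int_0^cA_\phi(t)\,dt=L_\phi(c).
\]
This proves (a) for the uniform distribution on any interval $(0,c)$. Every distribution with a non-increasing density is a mixture of these.

Now assume that (b) fails. Then the distribution function $F$ is not concave on $(0,\infty)$. By right-continuity, it has continuity points $0<c_1<c_2<c_3$ with
\begin{equation}\label{eq:slopes}
\frac{F(c_2)-F(c_1)}{c_2-c_1}<\frac{F(c_3)-F(c_2)}{c_3-c_2}.
\end{equation}
Define $\tau\in(0,1)$ by $1/c_2=(1-\tau)/c_1+\tau/c_3$. Take two agents and the top-1 weights. Let $v_2=0$ and $v_1=2(\tau y+z)$, where $y$ and $z$ are independent uniform signs. There are three experiments.
\begin{center}
\begin{tabular}{lccc}
Observe & nothing & $y$ & $v_1$\\ \hline
Size & $0$ & $\tau/c_3$ & $1/c_2$\\
Utility for $\phi=0$ & $0$ & $\tau$ & $1$\\
Utility for $\phi=1$ & $0$ & $0$ & $1$
\end{tabular}
\end{center}
Observing $y$ is worthless to the fair principal, because it leaves $\Pr[v_1>v_2]=1/2$. She observes $v_1$ if $c<c_2$ and nothing if $c>c_2$. The unconstrained principal observes $v_1$ if $c<c_1$, observes $y$ if $c_1<c<c_3$, and observes nothing if $c>c_3$.

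Let $\kappa=(1-\tau)(c_2-c_1)/c_1=\tau(c_3-c_2)/c_3>0$. Then $A_1-A_0$ equals $\kappa/(c_2-c_1)$ on $(c_1,c_2)$, equals $-\kappa/(c_3-c_2)$ on $(c_2,c_3)$, and vanishes outside $[c_1,c_3]$. By \eqref{eq:slopes}, its expectation under $F$ is negative, so (a) fails.
\end{proof}

The example of \citet{skj} concerned agents about whom the principal knows especially little. In the Gaussian model, we can say when fairness strengthens the incentive to learn about them. Let the merits be independent standard normals, each observed with independent Gaussian noise. Let $r_x\in(0,1)$ be the variance of the posterior mean of $v_x$, that is, the fraction of its variance that the observation explains. Assume $w_1>w_n$, and let $K=\E\sum_kw_kv_{(k)}>0$.

\begin{proposition}\label{prop:gauss}
The marginal value of $r_x$ to a fair principal is $K/n$. If $r_x=\min_yr_y$, its marginal value to an unconstrained principal is at most $K/(2n\sqrt{r_x})$, with equality when all $r_y$ are equal. Thus fairness strictly raises the marginal value of learning about the least-known agent whenever $r_x>1/4$, and this threshold cannot be lowered.
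\end{proposition}

\begin{proof}
The posterior draws $v'_y$ are independent standard normals with $\E[v_y\mid v']=r_yv'_y$. By symmetry among the $v'_y$, the fair principal's expected utility is $(K/n)\sum_yr_y$.

The posterior means are $\sqrt{r_y}\,g_y$, with $g_y$ independent standard normals. Let $Y_k$ be the $k$-th largest of them over $y\ne x$. The sum of the $k$ largest posterior means is $(\sqrt{r_x}\,g_x-Y_k)^+$ plus terms that do not involve $x$. By \eqref{eq:cutoffs}, the unconstrained marginal value is
\[
\frac1{2\sqrt{r_x}}\sum_{k<n}(w_k-w_{k+1})\,\E\,\psi\bigl(Y_k/\sqrt{r_x}\bigr),
\]
where $\psi$ is the standard normal density. Now $Y_k/\sqrt{r_x}$ is the $k$-th largest of the numbers $\sqrt{r_y/r_x}\,g_y$. Multiplying numbers by factors of at least one cannot decrease the absolute value of any order statistic. So the marginal value is largest when all $r_y$ equal $r_x$. When all are equal to $r$, the utility is $K\sqrt r$, and by symmetry each partial derivative is $K/(2n\sqrt r)$.
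\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

Fair ranking was proposed as a statement about what agents deserve when merit is uncertain. We have shown that it is also forced by the wish that the principal gain nothing from examining equals unequally. Fairness need not make any particular test more valuable. It does make the value of testing one agent independent of how the others are tested, and it weakly raises the demand for information averaged over all prices up to any bound.

Several questions remain. Our proof of Theorem~\ref{thm:robust} gives no explicit dependence of $\epsilon$ and $M$ on $\delta$ and $n$. A sharp bound would say how large a premium must be accepted for a given gain in utility. For discontinuous rules, we used the top-$k$ weights and allowed the twins to face different competitors. We do not know whether a single general weight vector, or pools of $n$ twins, would suffice without continuity. Finally, it would be interesting to derive the lifting axiom of \citet{devic23} for matching markets from equal scrutiny. There, agents have different preferences, and anonymity is a much weaker tool.

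\end{document}
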